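# Propagating Uncertainty in Reproducing Kernel Hilbert Space at the Optimal Polynomial Rate in Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the state distribution of an unknown Markov system can be propagated in a reproducing kernel Hilbert space (RKHS) from $M$ snapshot pairs. The error bound of Hou et al. for a sparse conditional mean embedding (CME) operator grows like $\varepsilon^{-t}$, where $t$ is time and $\varepsilon$ is the regularization parameter. We give a sparse least-squares algorithm whose distance to the true embedded distribution is at most $t^{2m-1}M^{-1/2+o(1)}$ for all $t$ simultaneously. Here $m=\lfloor R^2\rfloor$, and $R\ge1$ bounds the Hilbert–Schmidt norm of the CME operator. The system need not be ergodic, and its density relative to the sampling distribution may grow exponentially in time. For non-integer $R^2$, we prove that no algorithm attains a smaller exponent uniformly over bounded kernels. When $m\geq 2$, the upper and lower bounds also agree on the order of the logarithm of the subpolynomial factor.

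*Keywords:* uncertainty propagation, RKHS, sparse approximation, Hilbert–Schmidt operator, minimax sample complexity

## 1. Introduction

An uncertain initial condition makes every later state of a dynamical system uncertain. Questions of safety, such as whether a power network recovers from a fault, depend on the distribution of the state many steps ahead. When the dynamics are learned from one-step transitions, the same imperfect model is used at each of these steps. We therefore need to know how the required amount of data grows with the forecast horizon.

The CME operator of Song et al. [2] represents the dynamics as a linear map on kernel mean embeddings (KMEs) of distributions. Hou et al. [1] propagate uncertainty by iterating a sparse estimate of this operator. Consider $M$ snapshot pairs, $N$ initial samples, coherence parameter $\gamma$ and a kernel bounded by one. At a fixed confidence level, their Theorem 1 bounds the error at time $t$ by

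$$\mathcal O\Big(\varepsilon^{-t}N^{-1/2}+t\,\varepsilon^{-(t+1)}\big(M^{-1/2}+\sqrt{1-\gamma^2}\big)\Big).\tag{1}$$

This error is measured against the flow of the *regularized* operator. Approaching the true flow requires $\varepsilon\to0$, which makes the base of the exponential diverge.

Li et al. [3], Kostic et al. [4] and Meanti et al. [5] give learning guarantees for the one-step operator. In the well-specified case of that theory, the operator is Hilbert–Schmidt (HS) on the RKHS. Existing guarantees over long horizons use further structure. Inzerilli et al. [6] obtain bounds uniform in time for geometrically ergodic systems sampled at equilibrium, with constants that depend on the speed of mixing. Duan and Wang [7] use finitely many features, and their bounds depend on how well the data cover the long-run distribution. Tan et al. [8] obtain polynomial growth by regressing on trajectories as long as the horizon. These results leave open the case of snapshot data from a transient or multi-stable system whose distribution moves away from the data.

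We make three contributions. (1) Under the closedness assumption of [1], we bound the distance to the true embedded distribution with no power of $1/\varepsilon$. (2) When the CME operator is HS, we replace exponential growth in time by a polynomial whose degree depends only on the HS norm. (3) We prove that this degree is optimal, and that exponential growth is unavoidable if only the operator norm is bounded.

The nearest precedent for our method is the work of Dann et al. [9] on policy search in decision processes of rank $d$. They estimate $\mathcal O(d)$ expected rewards and extrapolate by a Cayley–Hamilton recurrence, fitted by a nonconvex search over eigenvalues. Their sample complexity scales as $t^{4d}$, and their lower bound as $t^{\Omega(d)}$. We borrow the idea of extrapolating a short forecast, and that of building hard instances from slow stages and hidden labels. In our problem the rank may be infinite, the extrapolation is a linear least-squares problem, and the two exponents coincide. Krylov spaces of KMEs appear in Hashimoto et al. [10], and our extrapolation resembles the data-driven simulation of Markovsky and Rapisarda [11]. The proofs also use the kernel mean matching viewpoint analyzed by Yu and Szepesvári [12], and a classical type of Krylov estimate for which we refer to Nevanlinna [13].

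Section 2 fixes the setting. Section 3 presents the algorithm and both theorems. Section 4 describes the systems behind the lower bounds. The theorems are proved in the appendices.

## 2. Preliminaries

### 2.1. RKHS and the CME Operator

Let $\mathbb X$ be a Borel subset of a Euclidean space. Let $\kappa$ be a continuous positive semi-definite kernel on $\mathbb X$, with RKHS $\mathcal H$ and feature map $\phi(x)=\kappa(x,\cdot)$. We assume $\kappa(x,x)\le1$, which any bounded kernel satisfies after rescaling. We write $\|\cdot\|$ for the norm of $\mathcal H$ and for operator norms, and $|\cdot|$ for the Euclidean norm.

Let $(X_t)_{t\ge0}$ be a time-homogeneous Markov chain on $\mathbb X$, possibly deterministic. Our target is the true embedded distribution

$$\mu_t:=\mathbb E[\phi(X_t)].$$

As in [1], we assume *closedness* throughout: for each $f\in\mathcal H$, the function $x\mapsto\mathbb E[f(X_1)\mid X_0=x]$ lies in $\mathcal H$. By the closed graph theorem, this defines a bounded Koopman operator on $\mathcal H$. Its adjoint $\mathcal U$ is the CME operator, and

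$$\mathcal U^t\phi(x)=\mathbb E[\phi(X_t)\mid X_0=x],\qquad \mu_t=\mathcal U^t\mu_0.\tag{2}$$

The operator $\mathcal U$ is HS whenever $\mathbb X$ is finite. It is also HS if there is a transition density with $p(y|\cdot)\in\mathcal H$ and $\int\|p(y|\cdot)\|\,dy<\infty$, since then $\mathcal U=\int\phi(y)\otimes p(y|\cdot)\,dy$.

### 2.2. Data and Coverage

The dataset $\mathcal D$ consists of $M$ i.i.d. transitions $(x_i,x_i^+)$, with $x_i$ drawn from an arbitrary distribution $\mathbb P_X$. An independent dataset $\mathcal Z=(z_i)_{i=1}^N$ is drawn i.i.d. from $\mathbb P_{X_0}$. Set $C_{XX}=\mathbb E_{\mathbb P_X}[\phi(X)\otimes\phi(X)]$.

Any guarantee for the true $\mu_t$ must account for directions that the data do not explore. We measure them by the Hilbert norm

$$\|v\|_\varepsilon^2:=\varepsilon\,\langle v,(C_{XX}+\varepsilon\,\mathrm{Id})^{-1}v\rangle\le\|v\|^2 .$$

If $\mathbb X$ is compact and $\mathbb P_X$ has full support, then $C_{XX}$ is injective. Dini's theorem then gives $\sup_x\|\phi(x)\|_\varepsilon\to0$ as $\varepsilon\to0$.

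To state explicit rates, we use the following condition, for some $\rho>1$:

$$\left\|\frac{d\mathbb P_{X_s}}{d\mathbb P_X}\right\|_{L^2(\mathbb P_X)}\le\rho^{s+1}\qquad\text{for all }s\ge0.\tag{3}$$

It holds, for example, if $\mathbb P_{X_0}\le\rho^2\mathbb P_X$ and $\mathbb P_{X^+}\le\rho^2\mathbb P_X$. It allows the state distribution to concentrate exponentially fast, as happens near a stable equilibrium. Under (3), the Cauchy–Schwarz inequality gives $\langle\mu_s,f\rangle\le\rho^{s+1}\|C_{XX}^{1/2}f\|$ for all $f\in\mathcal H$. Hence

$$\|\mu_s\|_\varepsilon\le\rho^{s+1}\sqrt\varepsilon.\tag{4}$$

## 3. Propagating Uncertainty Over Long Horizons

The algorithm has two stages. Offline, it learns $k$ sparse operators, where $k$ will be of order $\log M/\log\log M$. Once initial samples arrive, it uses these operators for $k$ steps and obtains all later times by extrapolation.

### 3.1. Sparse Learning From Batches

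Split $\mathcal D$ into $k$ disjoint batches of size $n=\lfloor M/k\rfloor$, indexed by $s=0,\dots,k-1$. In each batch, prune the inputs and the outputs separately by the coherence rule of Richard et al. [14]. That is, scan the points in order and discard $x$ if some retained $x'$ satisfies $\kappa(x,x')^2>\gamma\,\kappa(x,x)\kappa(x',x')$.

Let $P$ and $P^+$ be the orthogonal projections onto the spans of the retained input and output features. Projecting a discarded $\phi(x)$ onto $\phi(x')$ shows that every pair in the batch satisfies

$$\|(\mathrm{Id}-P)\phi(x_i)\|^2\le1-\gamma,\qquad\|(\mathrm{Id}-P^+)\phi(x_i^+)\|^2\le1-\gamma.\tag{5}$$

Our analysis uses no other property of the dictionaries.

Let $\Phi,\Phi_+:\mathbb R^n\to\mathcal H$ have columns $\phi(x_i)$ and $\phi(x_i^+)$, and put $\Psi=P\Phi$ and $\Psi_+=P^+\Phi_+$. For batch $s$, define

$$\widehat C_s=\tfrac1n\Psi\Psi^*,\qquad\widehat{\mathcal U}_s=\tfrac1n\Psi_+\Psi^*(\widehat C_s+\varepsilon\,\mathrm{Id})^{-1},\qquad\omega_s(v)^2=\varepsilon\langle v,(\widehat C_s+\varepsilon\,\mathrm{Id})^{-1}v\rangle.\tag{6}$$

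The operator $\widehat{\mathcal U}_s$ is a Nyström ridge estimator as in [5], with landmarks chosen by coherence. If the dictionaries have at most $d$ points, both $\widehat{\mathcal U}_s$ and $\widehat C_s$ are stored as matrices of size at most $d\times d$. The norm $\omega_s$ is the empirical counterpart of $\|\cdot\|_\varepsilon$, and $\omega_s(v)\le\|v\|$.

### 3.2. Uncertainty Propagation via Extrapolation

We first compute the short forecast

$$\widetilde\mu_0=\frac1N\sum_{i=1}^N\phi(z_i),\qquad\widetilde\mu_{s+1}=\widehat{\mathcal U}_s\widetilde\mu_s\quad(0\le s<k).\tag{7}$$

Define $S,S_+:\mathbb R^k\to\mathcal H$ and $\zeta\ge0$ by

$$S=[\widetilde\mu_0,\dots,\widetilde\mu_{k-1}],\qquad S_+=[\widetilde\mu_1,\dots,\widetilde\mu_k],\qquad\zeta^2=\sum_{s<k}\omega_s(\widetilde\mu_s)^2 .$$

We will show that $S_+g$ approximates $\mathcal USg$ with an error of order $\zeta|g|$. We therefore look for a trajectory in the range of $S$ that nearly obeys this approximate dynamics and has small coefficients. Fix $g_0=(1,0,\dots,0)^\top$ and solve

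$$J_t:=\min_{g_1,\dots,g_t\in\mathbb R^k}\ \sum_{s=0}^{t-1}\Big(\|Sg_{s+1}-S_+g_s\|^2+\zeta^2|g_s|^2\Big).\tag{8}$$

The estimate is $\widehat\mu_t:=Sg_t$, for any minimizer. Given the Gram matrix of $\widetilde\mu_0,\dots,\widetilde\mu_k$, the normal equations of (8) are block tridiagonal and can be solved in $\mathcal O(tk^3)$ operations. For $f\in\mathcal H$, the moment $\mathbb E[f(X_t)]$ is estimated by $\langle f,\widehat\mu_t\rangle$, with error at most $\|f\|\,\|\widehat\mu_t-\mu_t\|$.

**Algorithm 1** Sparse propagation with extrapolation

**Require:** kernel $\kappa$; datasets $\mathcal D,\mathcal Z$; parameters $k,\gamma,\varepsilon$; time $t$.

1. Split $\mathcal D$ into $k$ batches, prune each one, and form (6).
2. Compute the short forecast (7) and the number $\zeta$.
3. Solve (8) and return $\widehat\mu_t=Sg_t$.

Step 1 is shared by all initial distributions.

### 3.3. Theoretical Analysis

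Following [1], write $\Xi(\nu)=1+\sqrt{2\log(1/\nu)}$.

**Theorem 1.** *Let $\delta\in(0,1)$, $1\le k\le M$, $\gamma\in[0,1]$ and $\Xi_k:=\Xi(\delta/(4k))$. Suppose $\varepsilon\ge\max\{\Xi_k^2/n,\,1-\gamma\}$, and set*

$$\eta:=\max_{0\le s<k}\|\mu_s\|_\varepsilon+\frac{\Xi_k}{\sqrt N}\sup_{x\in\mathbb X}\|\phi(x)\|_\varepsilon .$$

*With probability at least $1-\delta$, the following statements hold.*

*(a) If $R\ge\max\{1,\|\mathcal U\|\}$, then for $1\le t\le k$,*

$$\|\widetilde\mu_t-\mu_t\|\le\frac{\Xi(\delta/(8t^2))}{\sqrt N}+6\,(5R)^t\,\eta.$$

*(b) If $\mathcal U$ is HS, $R\ge\max\{1,\|\mathcal U\|_{\rm HS}\}$ and $m=\lfloor R^2\rfloor$, then for all $t\ge1$,*

$$\|\widehat\mu_t-\mu_t\|\le\frac{\Xi(\delta/(8t^2))}{\sqrt N}+C_R^k\;t^{2m-1}\big(\eta+k^{-k/2}\big),\tag{9}$$

*where $C_R$ depends only on $R$.*

Part (a) uses only boundedness of the kernel and closedness. Compared with (1), the target is the true distribution, and the base of the exponential does not depend on $\varepsilon$. The leading $N^{-1/2}$ term is not amplified by the dynamics. The remaining dependence on $N$ lies in $\eta$ and carries the factor $\sup_x\|\phi(x)\|_\varepsilon\le1$.

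In part (b), the exponential stops at $k$. Moreover, $\eta$ involves only the first $k$ distributions, so nothing is required of the coverage at later times.

To obtain a rate, assume (3) and take $N\ge M\geq 16$, $\gamma\ge1-1/M$ and $\varepsilon=\Xi_k^2/n$. Let $k$ be the least integer with $k^k\ge M$. Then (4) and (9) give

$$\|\widehat\mu_t-\mu_t\|\le\Xi(\delta)\,\frac{t^{2m-1}}{\sqrt M}\,\exp\Big(C\frac{\log M}{\log\log M}\Big)\qquad\text{for all }t\ge1,\tag{10}$$

where $C$ depends only on $R$ and $\rho$. This tuning requires no knowledge of $R$ or $\rho$. The bound involves neither the dimension of the state, nor the eigenvalue decay of the kernel, nor a mixing time.

We next show that (10) is optimal. Let $\mathfrak P(R,\rho)$ be the class of all problems as in Section 2 that satisfy $\|\mathcal U\|_{\rm HS}\le R$ and (3). Consider estimators that know $\mathbb X$ and $\kappa$, and receive $M$ snapshot pairs and $N=M$ initial samples. Let $M^*(t,\alpha)$ be the least $M$ for which some such estimator is within $\alpha$ of $\mu_t$ with probability at least $3/4$, on every problem in $\mathfrak P(R,\rho)$. Write

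$$\ell(t,x):=\min\Big\{t,\ \frac{\log x}{\log\log x}\Big\}.$$

**Theorem 2.** *Let $\rho>1$ and $R>1$, with $R^2$ not an integer, and let $m=\lfloor R^2\rfloor$. There are $c,C,t_0,\alpha_0>0$, depending only on $R$ and $\rho$, such that for all $t\ge t_0$ and $0<\alpha\le\alpha_0$,*

$$\frac{t^{4m-2}}{\alpha^2}\,e^{c\,\ell(t,\,t^{m-1}/\alpha)}\ \le\ M^*(t,\alpha)\ \le\ \frac{t^{4m-2}}{\alpha^2}\,e^{C\,\ell(t,\,t/\alpha)}.$$

*The lower bound holds even for estimators that know $\mathbb P_X$ and $\mathbb P_{X_0}$. In particular, for $m\ge2$,*

$$M^*(t,\alpha)=t^{4m-2}\,\alpha^{-2}\,e^{\Theta(\ell(t,\,t/\alpha))}.$$

Thus no estimator, sparse or not, can lower the exponent $2m-1$ in (10). Nor can the subpolynomial factor be replaced by a constant.

## 4. Illustrative Examples

Both examples have finitely many *sites*. A state is either a pair $(v,\tau)$ of a site and a sign $\tau=\pm1$, or an absorbing state $\partial$. The kernel is the inner product of the features

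$$\phi(v,\tau)=\tau c_v\mathbf e_v,\qquad\phi(\partial)=0,$$

where the $\mathbf e_v$ are orthonormal and $0<c_v\le1$. The dynamics commute with the change of sign. Hence $\mathbb E[\phi(X_1)\mid X_0=x]$ is linear in $\phi(x)$, and closedness holds.

Given $m\ge1$ and $\rho>1$, define $A$ and choose $\beta_0\in(0,1]$ so that

$$A=\frac{2(m+1)}{\rho^2-\rho}\,\sup_{s\ge0}\,(s+1)^{2m+1}\rho^{-s},\qquad A\beta_0^2\Big(m+\frac{\rho}{\rho-1}\Big)\le1-\frac1\rho.\tag{11}$$

### 4.1. A Delay Line

This example shows that the operator norm cannot replace the HS norm in Theorem 1(b). Take sites $0,\dots,t$ with $c_v=1$. The state moves deterministically along $0\to1\to\dots\to t\to\partial$. Its sign is preserved, except that the move $t-1\to t$ multiplies it by an unknown $\iota=\pm1$. Then $\|\mathcal U\|=1$.

Start at $(0,+)$ with probability $\beta_0$, and at $\partial$ otherwise. Let $\mathbb P_X$ give site $l$ the mass $A\beta_0^2\rho^{-l}$, split equally between the signs, and give $\partial$ the rest. The square of the left side of (3) is at most $\rho+2\rho^s/A\le\rho^{2s+2}$, so (3) holds.

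We have $\mu_t=\iota\beta_0\mathbf e_t$, and only samples at site $t-1$ carry information about $\iota$. Any accuracy below $\beta_0$ with probability $3/4$ therefore requires $M\ge\rho^{t-1}/(2A\beta_0^2)$.

### 4.2. A Slow Cycle With Hidden Signs

This family gives the lower bound in Theorem 2. Its parameters are an integer $k\geq 1$ and numbers $\theta\in(0,1]$ and $\beta\in(0,\beta_0]$. Set

$$h=\sqrt{\frac{R^2-m}{2m}},\qquad b_0=\Big\lceil\frac2{R^2-m}\Big\rceil,\qquad b=b_0(k+1),$$

and assume $t\ge1/h$. There are *slow sites* $j=1,\dots,m$ with $c_j=(ht)^{j-m}$. There are also *layers* $V_0,\dots,V_k$ of further sites, with $|V_l|=b^l$ and $c_v=1$. Write $V_0=\{v_0\}$. The unknowns are a sign $\iota$ and signs $\xi_v$ for $v\in V_1\cup\dots\cup V_k$. We put $\xi_{v_0}=1$.

The transitions are as follows.

- From slow site $j$, the state *hops* with probability $1/t$ to site $j+1$, or to $v_0$ if $j=m$. Otherwise it stays. The sign is preserved.
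- From $(v,\tau)$ with $v\in V_l$ and $l<k$, it moves to $(v',\tau\xi_v\xi_{v'})$, where $v'$ is uniform on $V_{l+1}$.
- From $(v,\tau)$ with $v\in V_k$, it *returns* to $(1,\iota\tau\xi_v)$ with probability $\theta$, and otherwise moves to $\partial$.

The chain starts at $(1,+)$ with probability $\beta$, and at $\partial$ otherwise. The distribution $\mathbb P_X$ gives slow site $j$ the mass $A\beta^2t^{-2(j-1)}$ and gives layer $V_l$ the mass

$$\pi_l=A\beta^2t^{-2m}\rho^{-l}.$$

Each mass is spread uniformly over the corresponding states. The rest, which is at least $1/\rho$ by (11), goes to $\partial$.

Two effects make $\iota$ hard to learn. Reaching the layers takes $m$ hops, so (3) allows them a sampling mass of order $t^{-2m}$. Also, the first slow site has a feature of length about $t^{1-m}$, so about $t^{2m-2}$ sites can feed it at little cost in HS norm. Their hidden signs conceal $\iota$ until they are sampled densely. The product of the two factors is $t^{4m-2}$.

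## 5. Conclusions

A bound on the HS norm of the CME operator is enough to make the error of uncertainty propagation polynomial in time, without mixing and with exponentially deteriorating coverage. For non-integer $R^2$, the optimal degree is $2\lfloor R^2\rfloor-1$, and a sparse least-squares algorithm attains it.

Our guarantees concern Algorithm 1 rather than the iteration in [1]. The lower bound is a worst case over kernels, so a particular kernel may admit better rates. We have not determined the optimal dependence on $\gamma$, the exponent at integer $R^2$, or the exponent when coverage is uniform in time.

## Appendix A. Proof of Theorem 1

We use three known facts. In the first two, $Y_1,\dots,Y_n$ are independent random vectors in a separable Hilbert space with $\|Y_i\|\le L$, and the bound holds with probability at least $1-\nu$.

**(F1)** For fixed $w\in\mathbb R^n$, we have $\|\sum_iw_i(Y_i-\mathbb EY_i)\|\le L|w|\,\Xi(\nu)$. This follows from McDiarmid's inequality, since the left side has mean at most $L|w|$ and differences at most $2L|w_i|$.

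**(F2)** (Smale and Zhou [15, Lemma 2].) If the $Y_i$ are identically distributed with $\mathbb E\|Y_i\|^2\le\sigma^2$, then

$$\Big\|\frac1n\sum_i(Y_i-\mathbb EY_i)\Big\|\le\frac{2L\log(2/\nu)}n+\sqrt{\frac{2\sigma^2\log(2/\nu)}n}.$$

**(F3)** Let $T$ be an HS operator with eigenvalues $\lambda_i$, counted with algebraic multiplicity. Weyl's inequality states that $\sum_i|\lambda_i|^2\le\|T\|_{\rm HS}^2$. By Carleman's inequality [16, Eq. (1.1)], the function

$$G(w)=\Big(\prod_i(1-w\lambda_i)e^{w\lambda_i}\Big)(\mathrm{Id}-wT)^{-1}$$

extends to an entire function with $\|G(w)\|\le\exp\big(\tfrac12+\tfrac12|w|^2\|T\|_{\rm HS}^2\big)$.

Our first lemma is deterministic. Complexify $\mathcal H$, and list the eigenvalues $\lambda_1,\lambda_2,\dots$ of an HS operator $\mathcal U$ by decreasing modulus, padding with zeros if necessary. Put $p_0=1$ and $p_j(z)=\prod_{i\le j}(z-\lambda_i)$. Define $a_{s,j}$ by the finite expansion

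$$z^s=\sum_{j\ge0}a_{s,j}\,p_j(z).\tag{A.1}$$

**Lemma 1.** *Under the assumptions of Theorem 1(b), let $D=(1-R/\sqrt{m+1})^{-1}$. Then $|\lambda_i|\le1$ for all $i$, and*

$$\|p_j(\mathcal U)\|\le2(5R)^jj^{-j/2}\ \ (j\ge1),\qquad|a_{s,j}|\le(s+1)^{m-1}D^j,\qquad\|\mathcal U^s\|\le K(s+1)^{m-1},$$

*where $K=1+2\sum_{j\ge1}(5RD)^jj^{-j/2}<\infty$.*

*Proof.* If $\lambda_i\ne0$, then $\bar\lambda_i$ is an eigenvalue of the compact Koopman operator $\mathcal U^*$. Its eigenfunction is nonzero and bounded, and conditional expectation does not increase the supremum norm. Hence $|\lambda_i|\le1$. Weyl's inequality also gives $|\lambda_i|\le R/\sqrt i$.

The operator $p_j(\mathcal U)$ is the coefficient of $w^j$ in the Taylor series of

$$\Big(\prod_{i\le j}(1-w\lambda_i)\Big)(\mathrm{Id}-w\mathcal U)^{-1}=G(w)\,\exp\Big(-w\sum_{i\le j}\lambda_i\Big)\prod_{i>j}\big[(1-w\lambda_i)e^{w\lambda_i}\big]^{-1}.$$

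On the disk $|w|\le\sqrt j/(2R)$ we have $|w\lambda_i|<1/2$ for $i>j$, so the right side is analytic there. Its three factors are bounded by $e^{1/2+j/8}$, $e^{j/2}$ and $e^{j/4}$. These bounds follow, respectively, from (F3), from $\sum_{i\le j}|\lambda_i|\le R\sqrt j$, and from $|\log(1-z)+z|\le|z|^2$ for $|z|\le1/2$. Cauchy's estimate gives

$$\|p_j(\mathcal U)\|\le e^{1/2}\big(2e^{7/8}R/\sqrt j\big)^j\le2(5R)^jj^{-j/2}.$$

Next, the identity $zp_j=p_{j+1}+\lambda_{j+1}p_j$ and induction on $s$ give

$$a_{s,j}=\sum_{i_1+\dots+i_{j+1}=s-j}\lambda_1^{i_1}\cdots\lambda_{j+1}^{i_{j+1}},$$

where the exponents are nonnegative integers. The exponent $i_1$ is determined by the others. Each exponent $i_l$ with $2\le l\le m$ takes at most $s+1$ values. For $l>m$ we have $|\lambda_l|\le R/\sqrt{m+1}<1$, so the sum over $i_l$ contributes a factor of at most $D$. This proves the second bound. Substituting $z=\mathcal U$ in (A.1) proves the third. □

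The second lemma concerns a single batch, whose index we omit.

**Lemma 2.** *Let $R\ge\max\{1,\|\mathcal U\|\}$ and $\nu=\delta/(4k)$, and let $\varepsilon$ be as in Theorem 1. If $v\in\mathcal H$ is independent of the batch, then each of the following holds with probability at least $1-\nu$:*

$$\text{(i)}\ \ \|\widehat{\mathcal U}v-\mathcal Uv\|\le4R\,\omega(v),\qquad\qquad\text{(ii)}\ \ \omega(v)\le6\|v\|_\varepsilon .$$

*Proof.* Condition on $v$. By (5) and the Cauchy–Schwarz inequality, every $w\in\mathbb R^n$ satisfies

$$\|(\Phi-\Psi)w\|\le\sqrt{n\varepsilon}\,|w|,\qquad\|(\Phi_+-\Psi_+)w\|\le\sqrt{n\varepsilon}\,|w|.\tag{A.2}$$

Solving the normal equations shows that

$$\omega(v)^2=\min_{w\in\mathbb R^n}\ \|\Psi w-v\|^2+n\varepsilon|w|^2.\tag{A.3}$$

The minimizer is $w=\frac1n\Psi^*(\widehat C+\varepsilon\,\mathrm{Id})^{-1}v$, and $\widehat{\mathcal U}v=\Psi_+w$.

(i) With this $w$, write

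$$\widehat{\mathcal U}v-\mathcal Uv=(\Psi_+-\Phi_+)w+\sum_iw_i\big(\phi(x_i^+)-\mathcal U\phi(x_i)\big)+\mathcal U(\Phi-\Psi)w+\mathcal U(\Psi w-v).$$

The vector $w$ depends only on $v$ and the inputs. Given these, the $\phi(x_i^+)$ are independent with means $\mathcal U\phi(x_i)$. By (F1), the sum has norm at most $\Xi_k|w|\le\sqrt{n\varepsilon}\,|w|$ with probability at least $1-\nu$. On that event, (A.2) and (A.3) give

$$\|\widehat{\mathcal U}v-\mathcal Uv\|\le3R\sqrt{n\varepsilon}\,|w|+R\|\Psi w-v\|\le\sqrt{10}\,R\,\omega(v).$$

(ii) Let $r=(C_{XX}+\varepsilon\,\mathrm{Id})^{-1}v$ and $\chi=\|v\|_\varepsilon/\sqrt\varepsilon$. Then

$$\chi^2=\langle r,C_{XX}r\rangle+\varepsilon\|r\|^2.$$

We test (A.3) with $w_i^\circ=r(x_i)/n$. The vectors $r(x_i)\phi(x_i)$ have mean $C_{XX}r$, norm at most $\|r\|\le\chi/\sqrt\varepsilon$, and second moment at most $\chi^2$. Since $\nu\le1/4$, we have $2\log(2/\nu)\le\Xi_k^2\le n\varepsilon$. By (F2), with probability at least $1-\nu$,

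$$\|\Phi w^\circ-C_{XX}r\|\le2\chi\sqrt\varepsilon .$$

As $v=C_{XX}r+\varepsilon r$, this implies $\|\Phi w^\circ-v\|\le3\chi\sqrt\varepsilon$. It also implies

$$n|w^\circ|^2=\langle r,\Phi w^\circ\rangle\le\chi^2+2\chi\sqrt\varepsilon\,\|r\|\le3\chi^2.$$

By (A.2), $\|\Psi w^\circ-v\|\le(3+\sqrt3)\chi\sqrt\varepsilon$. Hence $\omega(v)^2\le\big((3+\sqrt3)^2+3\big)\varepsilon\chi^2\le36\|v\|_\varepsilon^2$. □

We can now prove Theorem 1.

**The good event.** Let $v_s=\mathcal U^s\widetilde\mu_0$. This is the average of the i.i.d. vectors $\mathcal U^s\phi(z_i)$, which have mean $\mu_s$. By (2) and Jensen's inequality, these vectors have norm at most $1$ and $\varepsilon$-norm at most $\sup_x\|\phi(x)\|_\varepsilon$. Both $v_s$ and $\widetilde\mu_s$ are independent of batch $s$.

Apply (F1) in both norms, and apply Lemma 2 with $R=\max\{1,\|\mathcal U\|\}$, which covers every larger $R$. Outside an event of probability at most $3k\cdot\frac\delta{4k}+\sum_{t\ge1}\frac\delta{8t^2}\le\delta$, we obtain

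$$\|v_t-\mu_t\|\le\Xi(\delta/(8t^2))/\sqrt N\qquad(t\ge1)\tag{A.4}$$

and, for $0\le s<k$,

$$\|v_s\|_\varepsilon\le\eta,\qquad\omega_s(v_s)\le6\|v_s\|_\varepsilon,\qquad\|\widetilde\mu_{s+1}-\mathcal U\widetilde\mu_s\|\le4R\,\omega_s(\widetilde\mu_s).\tag{A.5}$$

The rest of the argument is deterministic.

**Part (a).** Let $e_s=\|\widetilde\mu_s-v_s\|$, so that $e_0=0$. By (A.5),

$$\omega_s(\widetilde\mu_s)\le e_s+6\eta,\qquad e_{s+1}\le Re_s+4R(e_s+6\eta).$$

Thus $e_{s+1}+6\eta\le5R(e_s+6\eta)$, and

$$e_s+6\eta\le6(5R)^s\eta\quad(s\le k),\qquad\zeta\le\sum_{s<k}6(5R)^s\eta\le2(5R)^k\eta.\tag{A.6}$$

Together with (A.4), this proves (a).

**Part (b): the error is controlled by $J_t$.** By (A.5), $\|S_+-\mathcal US\|\le4R\zeta$. For a minimizer of (8), set $d_s=Sg_{s+1}-\mathcal USg_s$. Then

$$\|d_s\|\le\|Sg_{s+1}-S_+g_s\|+4R\zeta|g_s|,$$

so $\sum_{s<t}\|d_s\|^2\le25R^2J_t$. Since $Sg_0=\widetilde\mu_0$, telescoping gives $\widehat\mu_t-v_t=\sum_{s<t}\mathcal U^{t-1-s}d_s$. By Lemma 1 and the Cauchy–Schwarz inequality,

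$$\|\widehat\mu_t-v_t\|\le5RK\,t^{m-1/2}\sqrt{J_t}.\tag{A.7}$$

**Part (b): $J_t$ is small.** Let $r_s=\sum_{j<k}a_{s,j}p_j$, which is the remainder of $z^s$ modulo $p_k$. The polynomial $zr_s-r_{s+1}$ is divisible by $p_k$ and has degree at most $k$. Comparing the coefficients of $z^k$ gives

$$zr_s-r_{s+1}=a_{s,k-1}\,p_k.\tag{A.8}$$

Let $g_s^\circ\in\mathbb R^k$ be the real part of the coefficient vector of $r_s$ in the monomial basis. Since $r_0=1$, we have $g_0^\circ=g_0$. The absolute values of the coefficients of $p_j$ sum to at most $2^j$. By Lemma 1, therefore, $|g_s^\circ|\le t^{m-1}(2D)^k$ for $s<t$.

Write $p_k(z)=\sum_{j\le k}q_jz^j$. By (A.8),

$$S_+g_s^\circ-Sg_{s+1}^\circ=\operatorname{Re}\Big(a_{s,k-1}\sum_{j\le k}q_j\widetilde\mu_j\Big).$$

Lemma 1, (A.6) and $\|\widetilde\mu_0\|\le 1$ give

$$\Big\|\sum_{j\le k}q_j\widetilde\mu_j\Big\|\le\|p_k(\mathcal U)\widetilde\mu_0\|+2^k\max_{j\le k}e_j\le2(5R)^kk^{-k/2}+6(10R)^k\eta .$$

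Evaluate (8) at $g^\circ$, using $|a_{s,k-1}|\le t^{m-1}D^k$ and the bound on $\zeta$ in (A.6). This yields

$$\sqrt{J_t}\le8\,t^{m-1/2}(10RD)^k\big(\eta+k^{-k/2}\big).$$

Combining this with (A.4) and (A.7) proves (9) with $C_R=400R^2DK$. □

## Appendix B. Proof of Theorem 2

Constants in this appendix depend only on $R$ and $\rho$.

### B.1. Upper Bound

Take $\delta=1/4$, $\gamma\ge1-1/M$ and $\varepsilon=\Xi_k^2/n$. Since $n\ge M/(2k)$ and $N=M$, (4) gives $\eta\le C_1^k/\sqrt M$. Let $k_0$ be the least positive integer with $C_R^{k_0}k_0^{-k_0/2}t^{2m-1}\le\alpha/2$. Then $k_0\le C_2\log(t/\alpha)/\log\log(t/\alpha)$.

Set $k=\min\{t,k_0\}$. Return $\widehat\mu_t$ if $k_0\le t$, and $\widetilde\mu_t$ otherwise. By Theorem 1, the error is at most $\alpha/2+C_3^kt^{2m-1}/\sqrt M$ with probability at least $3/4$. Hence $M=\lceil4C_3^{2k}t^{4m-2}/\alpha^2\rceil$ suffices.

### B.2. Lower Bound

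We use the family of Section 4.2. Assume $t\ge\max\{4m,1/h\}$ and $k+1\le t/2$. Recall that $c_1=(ht)^{1-m}$, and set

$$\theta^2=\min\{1,\ c_1^{-2}b^{-k-1}\},\qquad c_*=\tfrac14(4m)^{-(2m-1)},\qquad\beta=\frac{2\alpha}{c_*\theta}.$$

Step 5 chooses $k$ and verifies that $\beta\le\beta_0$.

**Step 1: the HS norm.** For slow sites,

$$\mathcal U\mathbf e_j=(1-t^{-1})\mathbf e_j+h\,\mathbf e_{j+1}\quad(j<m),\qquad\mathcal U\mathbf e_m=(1-t^{-1})\mathbf e_m+t^{-1}\mathbf e_{v_0}.$$

Each of these has squared norm at most $1+h^2$. For sites in the layers,

$$\mathcal U\mathbf e_v=\xi_v\,b^{-l-1}\sum_{v'\in V_{l+1}}\xi_{v'}\mathbf e_{v'}\quad(v\in V_l,\ l<k),\qquad\mathcal U\mathbf e_v=\iota\,\xi_v\,\theta c_1\mathbf e_1\quad(v\in V_k).$$

Each layer contributes at most $1/b$ to the squared HS norm. Hence

$$\|\mathcal U\|_{\rm HS}^2\le m+mh^2+(k+1)/b\le R^2.$$

**Step 2: coverage.** Reaching slow site $j$ takes at least $j-1$ hops, so its probability at time $s$ is at most $\beta((s+1)/t)^{j-1}$. Likewise, layer $V_l$ has probability at most $\beta((s+1)/t)^m$, and probability zero if $l>s$. Given that the state lies in a layer, its site is uniform there.

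A slow site or layer with probability $p$ and sampling mass $\pi$ therefore contributes at most $2p^2/\pi$ to the squared norm in (3). By (11), that squared norm is at most

$$\rho+\frac2A(s+1)^{2m}\big(m+(s+1)\rho^s\big)\le\rho+(\rho^2-\rho)\rho^{2s}\le\rho^{2s+2}.$$

Thus every member of the family lies in $\mathfrak P(R,\rho)$. Neither $\mathbb P_X$ nor $\mathbb P_{X_0}$ depends on $(\iota,\xi)$.

**Step 3: an accurate estimate reveals $\iota$.** Define the *label* of a state as $\tau$ at a slow site and $\tau\xi_v$ in a layer. Before absorption, the label changes only at a return, where it is multiplied by $\iota$. The law of the sequence of sites does not depend on $(\iota,\xi)$.

Let $P_r$ be the probability, starting from site $1$, of being at site $m$ at time $t$ after exactly $r$ returns. Then

$$\langle\mu_t,\mathbf e_m\rangle=\beta\sum_{r\ge0}\iota^rP_r.$$

A path counted by $P_1$ makes $k+1$ moves from the layers. Its other $t'=t-k-1\ge t/2$ moves start at slow sites, and exactly $2m-1$ of them are hops. Therefore

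$$P_1=\theta\binom{t'}{2m-1}t^{-(2m-1)}(1-t^{-1})^{t'-2m+1}\ge c_*\theta,$$

where we used $\binom{t'}{2m-1}\ge(t/(4m))^{2m-1}$ and $(1-1/t)^t\ge1/4$. The two possible values of $\langle\mu_t,\mathbf e_m\rangle$ differ by at least $2\beta P_1\ge4\alpha$. Any estimate within $\alpha$ of $\mu_t$ thus determines $\iota$.

**Step 4: the data hide $\iota$.** Draw $\iota$ and the unknown $\xi_v$ independently and uniformly. We claim that every rule for guessing $\iota$ errs with probability greater than $1/4$, provided that $k$ exceeds a constant and

$$M\le M_0:=\frac{t^{2m}\,b^k\rho^{k/3}}{2A\beta^2}.$$

Condition on the inputs $x_i$ and on the site, or absorption, of each output. These variables are independent of $(\iota,\xi)$. Form a graph on $V_0\cup\dots\cup V_k$ with an edge for each observed move between layers. Let $W$ be the union of its connected components that meet $V_k$.

The output signs depend on the unknowns only through the products $\xi_v\xi_{v'}$ along edges and the products $\iota\xi_v$ with $v\in V_k$. Suppose $v_0\notin W$. Negating $\iota$ and all $\xi_v$ with $v\in W$ then preserves both the prior and the data. So every rule has conditional error probability $1/2$. It remains to show that $\mathbb P(v_0\in W)<1/2$.

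Let $j=\lfloor\sqrt k\rfloor$. If $v_0\in W$, the graph contains a self-avoiding path of $j$ edges that starts in $V_k$. Such a path stays in $V_{k-j}\cup\dots\cup V_k$. A given snapshot pair creates a given edge $e$ between $V_l$ and $V_{l+1}$ with probability $p_e=\pi_lb^{-2l-1}$. Distinct edges require distinct pairs, so a given path is present with probability at most $\prod_eMp_e$.

At any vertex, the sum of $Mp_e$ over the possible incident edges within these layers is at most

$$2M\pi_{k-j}\,b^{-(k-j)}\le\rho^{-2k/3}(b\rho)^j.$$

Summing over paths gives

$$\mathbb P(v_0\in W)\le b^k\rho^{-2kj/3}(b\rho)^{j^2}=\exp\Big(-\tfrac23k^{3/2}\log\rho+\mathcal O(k\log k)\Big).$$

This is below $1/2$ for large $k$, which proves the claim. By Step 3, $M^*(t,\alpha)>M_0$.

**Step 5: the choice of $k$.** Set

$$\alpha_1=c_*\beta_0/2,\qquad Q=\Big(\frac{\alpha_1}{\alpha c_1}\Big)^2,\qquad F(k)=\big(b_0(k+1)\big)^{k+1}.$$

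Let $k$ be the largest integer with $F(k)\le Q$ and $k+1\le t/2$. We have $\log Q=2\log(t^{m-1}/\alpha)+\mathcal O(1)$. Take $t_0$ large and $\alpha_0\le\alpha_1$ small. Then $k$ exceeds any prescribed constant, and $k\ge c'\ell(t,t^{m-1}/\alpha)$.

Since $b^{k+1}=F(k)\le Q$, we have $\theta\ge\alpha/\alpha_1$. Hence $\beta\le\beta_0$, as required.

By maximality of $k$, either $F(k+1)>Q\ge c_1^{-2}$, or $k+2>t/2$. In the second case, $F(k+1)\ge2^{t/2}\ge t^{2m-2}\ge c_1^{-2}$ for $t\ge t_0$. Since $F(k+1)\le4b^{k+2}$, both cases give

$$\theta^2b^k=\min\{b^k,\ c_1^{-2}/b\}\ge\frac{(ht)^{2m-2}}{4b^2}.$$

Substituting the value of $\beta$ into $M_0$, we conclude that

$$M_0=\frac{c_*^2}{8A}\,\frac{t^{2m}}{\alpha^2}\,\theta^2b^k\rho^{k/3}\ \ge\ \frac{c_*^2h^{2m-2}}{32A}\,\frac{\rho^{k/3}}{b^2}\,\frac{t^{4m-2}}{\alpha^2}\ \ge\ \rho^{k/4}\,\frac{t^{4m-2}}{\alpha^2}.$$

The last inequality holds for large $k$ because $b=\mathcal O(k)$. This proves the lower bound with $c=(c'\log\rho)/4$. □
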